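# WHEN ONLY THE TAIL OF THE SPECTRUM MATTERS FOR KRIGING

Claude

*Autonomous unpublished manuscript*

A stationary random field on $\mathbb R^d$ with spectral density $f$ is kriged using a density $f_1$, where $f_1/f$ is bounded away from $0$ and $\infty$ and tends to $1$ at high frequencies. Suppose only that $f>0$ almost everywhere and that the sites are drawn independently from a density on a bounded set. Then, almost surely, prediction at the next site is asymptotically efficient outside a set of sample sizes of density zero. Now let $1/f$ be locally integrable. If $\log f$ is uniformly continuous at infinity, efficiency holds at every unobserved limit point of every sequence of sites, bounded or not. If instead the covariance function is entire, $d\ge2$ and the mean is known, there are dense sequences on which the lower limit of the efficiency is the worst value that the bounds on $f_1/f$ permit. For the squared exponential covariance with known mean, efficiency nevertheless holds with no exceptional sample sizes, for every bounded sequence on the line and, in any dimension, almost surely for independent sites with a bounded density on a bounded set.

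*AMS subject classifications.* Primary 62M20; secondary 60G25, 60G60.

*Key words and phrases.* Kriging, misspecified spectral density, analytic random field, squared exponential covariance.

**1. Introduction.** Kriging predicts the value of a random field $z(\cdot)$ at a point $x$ by the unbiased linear combination of $z(x_1),\dots,z(x_N)$ with the smallest error variance. Let $K_0$ be the true covariance function and $K_1$ the one actually used. Write $e_i(N)$ for $z(x)$ minus the predictor computed from $K_i$, and $V_i$ and $\operatorname{Cov}_i$ for variances and covariances under $K_i$. The misspecification is harmless in the limit if

$$\frac{V_0(e_0(N))}{V_0(e_1(N))}\to1\qquad\text{and}\qquad\frac{V_1(e_1(N))}{V_0(e_1(N))}\to1. \tag{1}$$

The first limit says that the predictor is asymptotically efficient. The second says that its reported error variance is asymptotically correct.

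Stein (1988) proved (1) for consistent predictors on a bounded region $R$ when $K_0$ and $K_1$ are *compatible*, meaning that their Gaussian measures on $R$ are equivalent. Stein (1990) made the convergence uniform over predictands. For stationary fields with spectral densities $f$ and $f_1$, Stein (1993) replaced compatibility by convergence of $f_1/f$ at infinity. He required $f$ to be comparable at infinity to the squared modulus of the Fourier transform of a compactly supported function. Kirchner and Bolin (2022) treated uniform efficiency for all linear predictands and all consistent sequences of linear observations. It holds exactly when the two variance norms are equivalent and, after rescaling, differ by a compact operator.

These results support the principle, developed in Stein (1999a), that only the high frequencies of a model matter for interpolation. They leave its range undetermined. Suppose $\int e^{t|\omega|}f<\infty$ for some $t>0$, so that the field is analytic. Its values on any open set then span $L^2(f)$. When $f_1/f$ is bounded, the operator of Kirchner and Bolin is multiplication by $f_1/f-c$, which is compact only if it is zero. Thus the existing theorems permit no nontrivial change of this kind in a squared exponential or rational quadratic model. They also do not apply to unbounded regions, for which the results we know concern lattices [Stein (1999b)].

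In this paper we return to the 1988 problem, the prediction of a point value from point values, and show that the principle reaches well beyond compactness. Theorem 1 proves it for every almost everywhere positive spectral density, at well spread sites and for all but a vanishing fraction of sample sizes. Theorem 2 proves it for arbitrary sites accumulating at $x$, under a condition on $f$ that allows exponential decay. Theorem 3 shows that for entire covariance functions with $1/f$ locally integrable and $d\ge2$ it fails, on some dense designs, as badly as it can. Theorem 4 removes the exceptional sample sizes for the squared exponential covariance. The last two theorems assume a known mean.

For an example, take a mean zero field in the plane and, as functions of the lag $h$,

$$K_0(h)=e^{-|h|^2/2},\qquad K_1(h)=e^{-|h|^2/2}+2e^{-|h|^2/8}.$$

Here $f_1/f=1+8e^{-3|\omega|^2/2}$. For independent uniform sites in a disc about $x$, (1) holds almost surely. On another dense sequence in the same disc, the efficiency has lower limit $0.36$, and the ratio of reported to actual error variance has upper limit $9$.

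Section 2 contains the theorems and their proofs. Section 3 discusses their interpretation and limits.

**2. Main results.** Let $z(\cdot)$ be defined on a set $R\subset\mathbb R^d$, with

$$Ez(s)=\beta'\phi(s),\qquad K_0(s,t)=\int e^{i\omega\cdot(s-t)}f(\omega)\,d\omega,$$

where $\phi$ is a known vector of polynomials and $f>0$ almost everywhere. A known mean is taken to be zero. The field need not be Gaussian. Sites lie in $R$ and are distinct from each other and from the point $x\in R$ being predicted. A *contrast* is a linear combination of values of the field whose mean is zero for all $\beta$. The error $e_i(N)$ is a contrast, and under $K_i$ it is uncorrelated with every contrast of the observations.

For $u=\sum_j\lambda_jz(s_j)$ put $\hat u(\omega)=\sum_j\lambda_je^{i\omega\cdot s_j}$, so that $V_0(u)=\int|\hat u|^2f$. Call a covariance function $K_1$, stationary or not, *tail compatible* with $K_0$ on $R$ if there are $a>0$ and a bounded function $\rho\ge0$, tending to zero at infinity, such that

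$$V_1(v)\ge aV_0(v),\qquad|\operatorname{Cov}_1(u,v)-\operatorname{Cov}_0(u,v)|^2\le V_0(v)\int|\hat u|^2\rho f \tag{2}$$

for all finite linear combinations $u,v$ on $R$.

If $f_1/f$ is bounded away from $0$ and $\infty$ and tends to $1$, then (2) holds on $\mathbb R^d$ with $\rho=(f_1/f-1)^2$. Any other positive limit is handled by rescaling $K_1$, which leaves the predictor unchanged. Condition (2) also holds if the variance norms are equivalent and their difference is represented by a compact operator $T$ on $L^2(f)$. To see this, choose $0=A_0<A_1<\cdots\to\infty$ with $\|T1_{\{|\omega|\ge A_k\}}\|\le2^{-k}\|T\|$, and apply the Cauchy–Schwarz inequality with $\rho=2^{1-k}\|T\|^2$ on $A_k\le|\omega|<A_{k+1}$. In particular, compatible covariance functions are tail compatible, since for them the norms are equivalent and $T$ is Hilbert–Schmidt [Ibragimov and Rozanov (1978), Chapter 3].

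Put $y_N=e_0(N)/V_0(e_0(N))^{1/2}$ and $Q_B=[-B,B]^d$, and define

$$L_N(B)=\int_{Q_B}|\hat y_N|^2f,\qquad\Delta_N=\int|\hat y_N|^2\rho f.$$

Thus $L_N(B)$ is the share of the error variance due to low frequencies. It does not depend on the choice of spatial origin. The idea of reducing (1) to this quantity is due to Stein (1999b, 2011).

LEMMA 1. *Under* (2),

$$0\le\frac{V_0(e_1(N))}{V_0(e_0(N))}-1\le\frac{\Delta_N}{a^2},\qquad\left|\frac{V_1(e_1(N))}{V_0(e_0(N))}-1\right|\le\Delta_N^{1/2}+\frac{\Delta_N}{a}.$$

*In particular,* (1) *holds if $L_N(B)\to0$ for every $B$.*

PROOF. The difference $v=e_0-e_1$ is a contrast of the observations, so

$$aV_0(v)\le V_1(v)=\operatorname{Cov}_1(e_0,v)-\operatorname{Cov}_0(e_0,v)\le\{V_0(v)V_0(e_0)\Delta_N\}^{1/2}.$$

Now use $V_0(e_1)=V_0(e_0)+V_0(v)$, $V_1(e_1)=V_1(e_0)-V_1(v)$, and (2) with both arguments equal to $e_0$. The last assertion follows from

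$$\Delta_N\le L_N(B)\sup\rho+\sup_{\omega\notin Q_B}\rho(\omega).\qquad\square \tag{3}$$

We will use the following inequality of Brudnyi and Ganzburg (1973). If $p$ is a polynomial of degree at most $k$ and a set $E$ occupies a fraction $\theta>0$ of a cube $Q$, then

$$\sup_Q|p|\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^k\sup_E|p|\le\Big(\frac{4d}{\theta}\Big)^k\sup_E|p|,\qquad\gamma=(1-\theta)^{1/(2d)}. \tag{4}$$

For complex $p$, apply the real inequality to the real part of a suitable unimodular multiple. Below, $C$ denotes constants that do not depend on $N$.

Call a bounded sequence of sites *well spread* if for each $\delta>0$ there is $c>0$ such that, for all large $N$, at least $(1-\delta)N$ of the first $N$ sites have mutual distances at least $cN^{-1/d}$.

THEOREM 1. *Suppose $f>0$ almost everywhere, $K_1$ is tail compatible with $K_0$, and the sites are well spread. At stage $N$ predict $z(x_{N+1})$. Then* (1) *holds as $N\to\infty$ outside a set of integers of density zero. Independent sites with a common density on a bounded set are almost surely well spread.*

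Nothing is assumed about the smoothness, monotonicity or rate of decay of $f$. The hypothesis on $f$ is the one in the theorem of Rakhmanov (1977) on orthogonal polynomials, which suggested this result.

PROOF OF THEOREM 1. Unbiased predictors exist from some stage on, because the span of $\phi(x_1),\dots,\phi(x_N)$ is eventually constant. From that stage the $\hat y_j$ are orthonormal in $L^2(f)$, and those with $j<N$ lie in the complex span of $e^{i\omega\cdot x_1},\dots,e^{i\omega\cdot x_N}$. Hence $\sum_{j<N}L_j(B)$ is at most the trace, on this span, of the form $\int_{Q_B}|u|^2f$.

Fix $B$ and $\delta$. Restrict the form to the span of the exponentials belonging to the separated sites, and let $\mathcal W$ be spanned by its eigenvectors with eigenvalue at least $\delta$. Then

$$\sum_{j<N}L_j(B)\le2\delta N+\dim\mathcal W,\qquad\int_{Q_B}|u|^2f\ge\delta\int|u|^2f\quad(u\in\mathcal W). \tag{5}$$

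We will show that $\dim\mathcal W=o(N)$. By (3), the averages of $\Delta_N$ then tend to zero, and the first assertion follows from Lemma 1.

Let $u=\sum_j\lambda_je^{i\omega\cdot x_j}$ be a nonzero element of $\mathcal W$, and let $M(t)$ be the maximum of $|u|$ on the complex polydisc of radius $t$. Let $\kappa$ be a smooth probability density supported in the unit ball, with characteristic function $\psi$. Then

$$\int u(t\omega)e^{-it\omega\cdot x_j}\kappa(\omega)\,d\omega=\sum_l\lambda_l\psi(t(x_l-x_j)).$$

Take $t=C_1N^{1/d}$. Since $\psi$ decreases rapidly and the sites are separated, $\sum_{l\ne j}|\psi(t(x_l-x_j))|\le1/2$ if $C_1$ is large. Choosing $j$ to maximize $|\lambda_j|$ gives $\max_j|\lambda_j|\le2M(t)$. As the sites are bounded,

$$M(2t)\le2Ne^{Ct}M(t)\le2^nM(t),\qquad n=\lceil C_2N^{1/d}\rceil.$$

By Hadamard's three circles theorem, $\log M$ is convex in the logarithm of the radius. Therefore $M(t)\le(t/A)^nM(A)$ for $A\le t$.

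Fix $A\ge\max(3B,2)$, and let $p$ be the Taylor polynomial of $u$ of degree $2n$. On the polydisc of radius $A$, the homogeneous part of $u$ of degree $k$ is bounded by $M(t)(A/t)^k$. Once $t\ge2A$, it follows that $|u-p|\le(A/t)^nM(A)$ there. Put $S=\sup_{Q_A}|p|$. Bernstein's bound for the growth of a polynomial off an interval, applied in each variable, gives

$$|p(w)|\le S\exp\Big(\frac{2n}{A}\sum_j|w_j|\Big),\qquad w\in\mathbb C^d.$$

Thus $M(A)\le2e^{2dn}S$, and in particular $S>0$. Since $t\to\infty$, for all large $N$, uniformly in $u$,

$$|u-p|\le e^{-n}S\ \text{ on the polydisc of radius }A,\qquad M(3B)\le2Se^{6dBn/A}. \tag{6}$$

By (4), the set where $|p|\ge e^{-n/A}S$ occupies a fraction at least $\{\tanh(1/(4A))\}^{2d}$ of $Q_A$. Because $f>0$ almost everywhere, its integrals over subsets of $Q_A$ of that size are bounded away from zero. Hence

$$\int|u|^2f\ge c_AS^2e^{-2n/A},\qquad c_A>0.$$

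Suppose the Taylor coefficients of $u$ vanish through degree $k=\lceil(6dB+2)n/A\rceil$. The Schwarz lemma and (6) give $M(B)\le3^{-k}M(3B)\le2Se^{-2n/A}$. Then $\int_{Q_B}|u|^2f\le CS^2e^{-4n/A}$, which contradicts (5) for large $N$. Consequently $\dim\mathcal W\le(k+1)^d$, and

$$\limsup_{N\to\infty}N^{-1}\dim\mathcal W\le\{(6dB+2)C_2/A\}^d.$$

Since $C_2$ does not depend on $A$, we may let $A\to\infty$.

For random sites, let $T_N$ be the size of the largest $cN^{-1/d}$-separated subset of the first $N$. Choose $D$ so that the density at a random site exceeds $D$ with probability less than $\delta/4$, and discard such sites. A given site has an undiscarded neighbor within $cN^{-1/d}$ with probability at most $CDc^d$. Thus $ET_N\ge(1-\delta/2)N$ for small $c$. Moving one site changes $T_N$ by at most $1$, so the bounded differences inequality and the Borel–Cantelli lemma complete the proof. $\square$

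Under a mild regularity condition on $f$, we need neither the exceptional set nor well spread sites.

THEOREM 2. *Suppose $1/f$ is locally integrable and*

$$f(\omega+t)/f(\omega)\to1\quad\text{as }|\omega|\to\infty\text{ and }t\to0\text{ jointly}. \tag{7}$$

*Let $R$ be any subset of $\mathbb R^d$, bounded or not, on which $K_1$ is tail compatible with $K_0$. Then* (1) *holds for every fixed $x$ and every sequence of sites with $V_0(e_0(N))\to0$. In particular, it holds when $x$ is a limit point of the sites.*

Condition (7) is weaker than the condition of slow change at high frequencies in Stein (2011). It holds whenever $f(\omega)\sim c|\omega|^\gamma\exp(-\tau|\omega|^\alpha)$ with $\tau\ge0$ and $0<\alpha\le1$. It therefore covers the Matérn family and also the analytic rational quadratic family.

PROOF OF THEOREM 2. Take $x=0$. Choose $N_0$ so that $\phi(x_1),\dots,\phi(x_{N_0})$ span all the $\phi(x_i)$. If $0$ is a limit point, a nearby observation can be made unbiased for $z(0)$ by adding a small combination of the first $N_0$ observations. Hence $V_0(e_0(N))\to0$ in that case.

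We have $e_0(N)=\lim_M\{e_0(N)-e_0(M)\}$, so $y_N$ lies in the closed span of the contrasts of the observations. It is eventually orthogonal to each such contrast. Hence $\hat y_N\to0$ weakly in $L^2(f)$. This is the fact behind the lemma of Stein (1988).

Given $\varepsilon>0$, choose $\delta$ so that $f(\omega)\le(1+\varepsilon)f(\omega-t)$ for $|t|\le\delta$ and all large $|\omega|$. Let $\kappa$ be a smooth even probability density supported in $|t|\le\delta$, with characteristic function $\psi$. Obtain $u_N$ from $y_N$ by multiplying the coefficient of each $z(s)$ by $\psi(s)$. Then $\hat u_N=\hat y_N*\kappa$.

The derivative $\partial^\alpha\hat u_N(\omega)$ is the inner product in $L^2(f)$ of $\hat y_N$ with $\partial^\alpha\kappa(\omega-\cdot)/f$. So $\hat u_N$ and each of its derivatives tend to zero, boundedly on compact sets. Since $\phi$ consists of polynomials, $Eu_N=\beta'b_N$ with $b_N\to0$.

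Because $\psi(0)=1$, the difference $u_N-y_N$ involves only the observations. Its mean is $\beta'b_N$. It becomes a contrast on subtracting a combination of the first $N_0$ observations with coefficients tending to zero. Therefore $\operatorname{Cov}_0(u_N,y_N)\to1$.

The frequencies in $Q_B$ contribute $o(1)$ to this covariance. For large $B$, Jensen's inequality gives

$$\int_{Q_B^c}|\hat u_N|^2f\le\int\kappa(t)\int_{Q_B^c}|\hat y_N(\omega-t)|^2f(\omega)\,d\omega\,dt\le1+\varepsilon.$$

By the Cauchy–Schwarz inequality, $1\le(1+\varepsilon)\liminf_N\{1-L_N(B)\}$. Since $L_N(B)$ increases with $B$ and $\varepsilon$ is arbitrary, Lemma 1 applies. $\square$

We next consider faster decay. The function $K_0$ extends to an entire function of the lag exactly when $\int e^{t|\omega|}f<\infty$ for all $t$. If $a\le f_1/f\le b$, the efficiency is at least $4ab/(a+b)^2$ on every finite design [Cleveland (1971)], and the second ratio in (1) lies in $[a,b]$. For entire covariance functions, filling the region with observations need not improve these bounds at all.

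THEOREM 3. *Let $d\ge2$, let $R$ be open, let $x\in R$ and let the mean be known. Suppose $K_0$ is entire and $1/f$ is locally integrable. Let $K_1$ have spectral density $f_1$, with*

$$a=\operatorname{ess\,inf}f_1/f>0,\qquad b=\operatorname{ess\,sup}f_1/f<\infty.$$

*Then there is a sequence of sites, dense in $R$, for which*

$$\liminf\frac{V_0(e_0(N))}{V_0(e_1(N))}=\frac{4ab}{(a+b)^2},\quad\liminf\frac{V_1(e_1(N))}{V_0(e_1(N))}=a,\quad\limsup\frac{V_1(e_1(N))}{V_0(e_1(N))}=b.$$

*Such sequences form a residual set in the product topology.*

Thus, among these $K_1$, only the multiples of $K_0$ are asymptotically efficient on all dense designs.

PROOF OF THEOREM 3. Let $H$ be the real reproducing kernel Hilbert space of $K_0$. It consists of the functions

$$g(w)=\int e^{i\omega\cdot w}\tilde g(\omega)\,d\omega,\qquad\tilde g(-\omega)=\overline{\tilde g(\omega)},\qquad\|g\|^2=\int|\tilde g|^2/f<\infty.$$

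These functions are entire, and weak convergence in $H$ implies locally uniform convergence on $\mathbb C^d$. Those with $\tilde g$ smooth and compactly supported form a dense subspace $\mathcal S$, closed under real translations and under multiplication by real polynomials. Write $Z(g)$ for the zero set of $g$ in $\mathbb C^d$, and $H(X)$ for the subspace of functions vanishing on $X$.

The main step is to choose sites at which, in the limit, only one prescribed function and its multiples can vanish. A one-variable analogue is given by the maximal zero sets of the Fock space [Zhu (2012)]. For the elementary properties of analytic sets used below, see Chirka (1989).

LEMMA 2. *Let $p\in H$ satisfy $\|p\|=1$ and $p(x)\ne0$. Let $s_1,\dots,s_k\in R$, $k\ge1$, be zeros of $p$ at which its gradient is nonzero. Then there are finite sets $X_r\subset R\setminus\{x\}$ such that, as $r\to\infty$:*

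(i) $\operatorname{dist}(s_i,X_r)\to0$ *for each $i$;*

(ii) $\operatorname{dist}(p,H(X_r))\to0$;

(iii) *every weak cluster point of a bounded sequence $g_r\in H(X_r)$ is a multiple of $p$.*

PROOF. *Step 1: functions of nearly maximal growth.* Let $\Lambda_r(g)$ be the average of $\log|g|$ over the ball $B_r\subset\mathbb C^d$ of radius $r$. Let $\Lambda_r^*$ be its supremum over $\|g\|\le1$. The functional $\Lambda_r$ is continuous on $H\setminus\{0\}$, because locally uniform convergence to a nonzero holomorphic function implies local $L^1$ convergence of the logarithms of the moduli [Hörmander (1983), Theorem 4.1.9].

For complex $c,u,v$,

$$\frac1{2\pi}\int_0^{2\pi}\log|c+u\cos\theta+v\sin\theta|\,d\theta\ge\log\frac{\max(|u|,|v|)}2. \tag{8}$$

Indeed, the expression is, up to a unimodular factor, a quadratic in $e^{i\theta}$ with extreme coefficients $(u\pm iv)/2$, and Jensen's formula applies. We use (8) as Cartan's identity is used in Nevanlinna theory.

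Put $\varepsilon=1/\log r$. Apply (8) with $c=p$, $v=0$ and $u=\varepsilon q$, where $\|q\|\le1$ and $\Lambda_r(q)>\Lambda_r^*-\log2$. Averaging over $B_r$ shows that the open set

$$\mathcal U_r=\{\ell\in H:\|\ell-p\|<2\varepsilon,\ \Lambda_r(\ell)>\Lambda_r^*+\log(\varepsilon/5)\}$$

is nonempty. For large $r$, each $\ell\in\mathcal U_r$ satisfies $\ell(x)\ne0$ and has real zeros with nonzero gradient near the $s_i$.

Let $\ell\in\mathcal U_r$ and $\|g\|\le1$. By (8) with $c=0$, the average of $\log\max(|\ell|,|g|)$ over $B_r$ is at most $\Lambda_r^*+\log6$. So the average of $\log^+|g/\ell|$ is at most $\log(30/\varepsilon)$. If $g/\ell$ is holomorphic in $B_r$, subharmonicity gives

$$|g/\ell|\le(30\log r)^{4^d}\quad\text{on }B_{r/2}. \tag{9}$$

*Step 2: connecting the zero set.* Fix a large $r$. Call an entire function *reduced* if its gradient does not vanish identically on any irreducible component of its zero set. Note that, given countably many points of $\mathbb C^d$, almost every real translate of a nonzero member of $\mathcal S$ is nonzero at all of them.

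Take $\ell^0\in\mathcal U_r\cap\mathcal S$, and take $v^0\in\mathcal S$ that vanishes identically on no component of $Z(\ell^0)$. The function $\ell^0/v^0$ has only countably many critical values. Hence $\ell^1=\ell^0-\delta v^0$ is reduced and belongs to $\mathcal U_r$ for some small real $\delta$.

Let $Y_1,\dots,Y_J$ be the components of $Z(\ell^1)$ that meet $B_r$. Since $d\ge2$, each is unbounded, so on each some coordinate takes an unbounded open set of values. Choose such a value $a_j$ for $Y_j$. We may arrange that the $2J$ numbers $a_j,\bar a_j$ are distinct and that no hyperplane $w_i=a_j$ or $w_i=\bar a_j$ lies in $Z(\ell^1)$. If the $|a_j|$ are large enough, these hyperplanes miss $B_r$, and

$$\ell(w)=\ell^1(w)\prod_{i=1}^d\prod_{j=1}^J(1-w_i/a_j)(1-w_i/\bar a_j)$$

is a reduced member of $\mathcal U_r$. The union $Y$ of the hyperplanes and the $Y_j$ is connected, again because $d\ge2$. It contains $Z(\ell)\cap B_r$.

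Choose $v\in\mathcal S$ that is nonzero at some point of each nonempty intersection of two components of $Y$. Then $Y'=Y\setminus Z(v)$ is connected and dense in $Y$. Put $\ell_n=\ell-v/n$. We claim:

$$\text{if }g_n\in H(Z(\ell_n)\cap R)\text{ and }g_n\to g\text{ weakly, then }g/\ell\text{ is holomorphic in }B_r. \tag{10}$$

Here $n$ may run through any subsequence.

We use the following case of the theorem of Kato and Matsumoto (1975). Suppose $F$ is holomorphic near $w\in\mathbb C^d$, $F(w)=0$, and the critical set of $F$ has dimension at most $d-2$ at $w$. Then, for a small enough ball $U_w$ about $w$, the set $U_w\cap\{F=\delta\}$ is a connected complex manifold for all sufficiently small $\delta\ne0$. Since $\ell$ is reduced, this applies to $F=\ell/v$ at each $w\in Y'$.

Call $w\in Y'$ *good* if $g_n$ vanishes on $U_w\cap\{F=1/n\}$ for all large $n$. Suppose $w$ is good and $U_w\cap U_{w'}$ meets $Y'$. As $F$ is an open map, $U_w\cap U_{w'}$ meets $\{F=1/n\}$ for large $n$, and the identity theorem shows that $w'$ is good. The good points therefore form an open and closed subset of $Y'$.

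To find one, take a zero of $\ell$ in $R\cap B_r$ with nonzero gradient. Near it, $Z(\ell)$ is the graph of a holomorphic function of $d-1$ coordinates that is real for real arguments. A holomorphic function vanishing at the real points of such a graph vanishes on the graph. We may therefore move our real zero slightly so that $v\ne0$ there. For large $n$ the level sets $\{F=1/n\}$ are graphs of the same kind near this point, so the point is good.

Hence all of $Y'$ is good, and each of its points is a limit of zeros of $g_n$. Thus $g$ vanishes on $Y$. As $\ell$ is reduced, (10) follows.

*Step 3: choosing the sites.* Let $T$ be a compact operator on $H$ whose kernel is the span of $p$, and put

$$\theta(X)=\sup\{\|Tg\|:g\in H(X),\ \|g\|\le1\}.$$

Write $\ell^{(r)}$ for the function $\ell$ of Step 2. Let $\theta_r$ be the supremum of $\|Tg\|$ over those $g$ in the unit ball for which $g/\ell^{(r)}$ is holomorphic in $B_r$.

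For any choice of such functions $g_r$, (9) and Cauchy's estimate show that the gradient of $g_r/\ell^{(r)}$ tends to zero locally uniformly. Since $\ell^{(r)}\to p$ and $p(x)\ne0$, each weak cluster point of $g_r$ is a multiple of $p$. Hence $\theta_r\to0$.

By (10) and the compactness of $T$, there is $\ell_r'\in\mathcal U_r$ with $\theta(Z(\ell'_r)\cap R)\le\theta_r+1/r$. Exhaust a countable dense subset of $Z(\ell'_r)\cap R$ by finite sets. By compactness again, one of these sets $X_r$ satisfies $\theta(X_r)\le\theta_r+2/r$. Adjoin to it the real zeros of $\ell_r'$ nearest the $s_i$. Then (i) holds, (ii) follows from $\ell_r'\in H(X_r)$, and (iii) follows from $\theta(X_r)\to0$. $\square$

By (ii) and (iii), the orthogonal projections onto $H(X_r)$ converge strongly to the projection onto $p$. The same is true for the equivalent norm $\|g\|_1^2=\int|\tilde g|^2/f_1$, whose reproducing kernel is $K_1$. Write $f_0=f$ and $\|\cdot\|_0=\|\cdot\|$. On the design $X_r$, the function $\operatorname{Cov}_i(z(\cdot),e_i)$ is the projection of $K_i(\cdot,x)$ onto $H(X_r)$ in the norm $\|\cdot\|_i$. Consequently

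$$\overline{\hat e_i}\to\frac{p(x)\,\tilde p}{\|p\|_i^2f_i}\quad\text{in }L^2(f),\qquad i=0,1.$$

With $I_j=\int(f/f_1)^j|\tilde p|^2/f$, this gives

$$\frac{V_0(e_0)}{V_0(e_1)}\to\frac{I_1^2}{I_2},\qquad\frac{V_1(e_1)}{V_0(e_1)}\to\frac{I_1}{I_2}. \tag{11}$$

Assume $a<b$, the other case being trivial. Fix distinct points $s_1,\dots,s_k\in R\setminus\{x\}$ and a small $\varepsilon>0$. The functions whose transforms are supported in $\{f_1/f<a+\varepsilon\}$ form an infinite-dimensional subspace of $H$. So it contains a unit vector $p_a$ vanishing at every $s_i$. Define $p_b$ similarly using $\{f_1/f>b-\varepsilon\}$, and let $p=\tau^{1/2}p_a+(1-\tau)^{1/2}p_b$.

As $\varepsilon\to0$, $I_j\to\tau a^{-j}+(1-\tau)b^{-j}$. For $\tau=a/(a+b)$, the first limit in (11) approaches $4ab/(a+b)^2$. For $\tau=1$ and $\tau=0$, the second approaches $a$ and $b$. The functionals $g(x)$, $g(s_i)$ and $\partial_1g(s_i)$ are linearly independent on $\mathcal S$. Hence an arbitrarily small change in $p$ makes Lemma 2 applicable.

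Finally, the sequences of distinct points of $R\setminus\{x\}$ form a Baire space. For each of the three target values and each integer $j$, consider the sequences for which the relevant ratio is within $1/j$ of that value at some $N\ge j$. This set is open. It is dense by (11) and (i), since we can list $X_r$ starting with points near any prescribed $s_1,\dots,s_k$. The sequences dense in $R$ are also residual. Intersecting these sets and using the bounds stated before the theorem completes the proof. $\square$

For isotropic models with regular tails, Theorems 2 and 3 give an exact criterion.

COROLLARY. *Let $d\ge2$, let $R$ be open, let $x\in R$ and let the mean be known. Suppose $f(\omega)=e^{-q(|\omega|)}$, where $q$ is continuous and is convex or concave on some half-line. The following are equivalent:*

(a) $K_0$ *is not entire.*

(b) *Every tail compatible $K_1$ satisfies* (1) *on every sequence dense in $R$.*

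(c) *Some $f_1$, with $f_1/f$ bounded away from $0$ and $\infty$ and not almost everywhere constant, is asymptotically efficient on every sequence dense in $R$.*

PROOF. The right derivative of $q$ has a limit at infinity, which is nonnegative because $f$ is integrable. If the limit is finite, $K_0$ is not entire and (7) holds, so Theorem 2 gives (b) and (c). If it is infinite, $K_0$ is entire, and Theorem 3 rules out both. $\square$

For the most widely used entire covariance function, the sequences in Theorem 3 have probability zero under ordinary random sampling, and they have no bounded counterpart on the line.

THEOREM 4. *Let $K_0(s,t)=e^{-|s-t|^2/2}$, let the mean be known, let $R$ be bounded and fix $x\in R$. If $d=1$, then* (1) *holds for every tail compatible $K_1$ and every sequence of sites. For any $d$, if the sites are independent with a common bounded density on $R$, then almost surely* (1) *holds for every tail compatible $K_1$.*

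Other ranges and geometric anisotropy follow by a linear change of coordinates. The proof uses the link between smooth kernels and polynomial interpolation that is familiar from the flat limit [see Barthelmé and Usevich (2021)].

PROOF OF THEOREM 4. Take $x=x_0=0$, and let $R$ lie in the ball of radius $r$. Let $\mathcal P_k$ be the real polynomials of degree at most $k$, and let $|p|_2$ be the Euclidean norm of the coefficients. On $\mathcal P_k$ this norm agrees, within factors $C^k$, with the supremum on a fixed cube and with the geometric mean of $|p|$ on the unit torus [for the latter, see Mahler (1962)]. The geometric mean is multiplicative. So the norm of a product of total degree $k$ is within a factor $C^k$ of the product of the norms.

Let $k(n)$ be the least $k$ with $\dim\mathcal P_k\ge n$, and put $m=k(N)$.

LEMMA 3. *For random sites as in Theorem* 4 *and $0<\varepsilon<1/4$, there is $C$ such that almost surely, for all large $N$:*

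(i) *every $p$ of degree at most $(1-\varepsilon)m$ satisfies $|p|_2\le e^{Cm}\max_{1\le i\le N}|p(x_i)|$;*

(ii) *for $1\le i\le N$ there is $p_i$ of degree at most $(1+\varepsilon)m$, with $|p_i|_2\le e^{Cm}$ and $p_i(x_j)=\delta_{ij}$ for $1\le j\le N$.*

PROOF. Consider $n\ge2$ of the sites, put $k=k(n)$, and form the matrix of the evaluation map $\mathcal P_k\to\mathbb R^n$. The product $\Pi$ of its $n$ singular values equals the product of the distances of each row from the span of the preceding rows. Each distance is at least $|p(s)|$, where $s$ is the current site and $p$ is a polynomial of norm $1$ determined by the preceding sites.

By (4), $P(|p(s)|^{1/k}\le t)\le Ct$ conditionally on those sites. Hence $E\Pi^{-1/(2k)}\le C^n$. By Markov's inequality, $\Pi^{-1/(2k)}>C^n(eN/n)^{5n}$ has probability at most $(eN/n)^{-5n}$. There are at most $(eN/n)^n$ subsets of size $n$, and $(eN/n)^n\ge N$. The total probability over all subsets is therefore at most $N^{-3}$. Almost surely, for large $N$, every subset satisfies

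$$\Pi\ge\exp\{-Ckn\log(eN/n)\}.$$

No singular value exceeds $C^k$. So, for $0<\eta<1/4$, at most $\eta n$ of them are smaller than

$$\tau_n=\exp\{-C\eta^{-1}k\log(eN/n)\}. \tag{12}$$

For (i), take $n=N$ and $\eta=\varepsilon^d/4$. The right singular vectors with singular values at least $\tau_N$ span a subspace of $\mathcal P_m$ of codimension at most $\eta N+o(N)$. For $p\ne0$, the space $p\mathcal P_{\lfloor\varepsilon m\rfloor}$ has dimension $(\varepsilon^d+o(1))N$. So the two spaces share a nonzero element $pq$, and

$$\tau_NC^{-m}|p|_2|q|_2\le\tau_N|pq|_2\le C^m|q|_2\max_i|p(x_i)|.$$

For (ii), take any subset of $n\ge2$ sites containing $x_i$. In the span of the left singular vectors with singular values at least $\tau_n$, consider the vectors that vanish at $x_i$. They form a space of dimension $n'\ge n-1-\eta n$. In a basis matrix for this space, choose $n'$ rows whose determinant has the largest modulus. By Cramer's rule, the vector of the space that equals $1$ in these rows has all its entries bounded by $n$. It lists the values of some $q\in\mathcal P_{k(n)}$ with $|q|_2\le n^{3/2}/\tau_n$. Then $1-q$ equals $1$ at $x_i$ and vanishes at all but at most $\eta n$ of the other sites in the subset.

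Start with all $N$ sites, and repeat the construction on $x_i$ and the surviving sites until only $x_i$ remains. The sizes of the subsets used satisfy $n_l\le(2\eta)^lN$. Let $p_i$ be the product of the resulting polynomials. Its degree is at most

$$m+Cm\sum_{l\ge1}(2\eta)^{l/d}\le(1+\varepsilon)m$$

for small $\eta$. By (12), $\log|p_i|_2\le C\eta^{-1}\sum_ln_l^{1/d}\log(eN/n_l)\le C_\eta m$. $\square$

Now $f$ is the standard normal density. Let $h_\alpha$ be its orthonormal Hermite polynomials, so that

$$e^{i\omega\cdot s}=e^{-|s|^2/2}\sum_\alpha\frac{(is)^\alpha}{\sqrt{\alpha!}}h_\alpha(\omega).$$

Write $\hat y_N=\sum_\alpha c_\alpha h_\alpha$ and $w_k=\sum_{|\alpha|=k}|c_\alpha|^2$, so $\sum_kw_k=1$. We first show that the degree is concentrated near $m$:

$$\sum_kw_k|k/m-1|^j\to0\quad\text{for every }j\ge1. \tag{13}$$

If $y_N=\sum_{i=0}^N\lambda_iz(x_i)$, let $\mu$ be the signed measure with mass $\lambda_ie^{-|x_i|^2/2}$ at $x_i$. Then $|\int s^\alpha d\mu|=|c_\alpha|\sqrt{\alpha!}\le\sqrt{|\alpha|!}$. Also, the entire function

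$$G(s)=\sum_\alpha\bar c_\alpha(is)^\alpha/\sqrt{\alpha!},$$

which equals $e^{|s|^2/2}\operatorname{Cov}_0(z(s),y_N)$ for real $s$, vanishes at $x_1,\dots,x_N$.

Consider random sites. Almost surely, $\min_{1\le i\le N}|x_i|\ge N^{-3}$ for large $N$. Integrating $p_i(s)(s\cdot x_i)/|x_i|^2$ against $\mu$ recovers the mass at $x_i$, and integrating $1$ then bounds the mass at $0$. So $\mu$ has total variation at most $e^{Cm}\sqrt{n_+!}$, where $n_+=\lfloor(1+\varepsilon)m\rfloor+1$. Hence

$$w_k=\frac1{k!}\iint(s\cdot t)^k\,d\mu(s)\,d\mu(t)\le e^{Cm}r^{2k}\frac{n_+!}{k!}. \tag{14}$$

Let $p$ be the Taylor polynomial of $G$ of degree $n_-=\lfloor(1-\varepsilon)m\rfloor$. Since $G(x_i)=0$, the Cauchy–Schwarz inequality gives $|p(x_i)|^2\le\sum_{k>n_-}r^{2k}/k!\le C^m/n_-!$. By Lemma 3(i),

$$w_k\le k!\,|p|_2^2\le e^{Cm}k!/n_-!,\qquad k\le n_-. \tag{15}$$

For large $N$, (14) gives $w_k\le e^{-k}$ when $k\ge(1+2\varepsilon)m$, and (15) gives $w_k\le e^{-m}$ when $k\le(1-2\varepsilon)m$. Letting $\varepsilon\to0$ along a sequence proves (13).

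If $d=1$, then $m=N-1$ and no randomness is needed. By Newton's formula, the polynomial interpolating $s^k$ at $x_0,\dots,x_N$ has coefficients of total modulus at most $(1+2r)^k$. Thus $w_k\le C^kN!/k!$. Next, $|G(s)|\le e^{|s|^2/2}$ for complex $s$. The maximum principle for $G(s)/\prod_{i=1}^N(s-x_i)$ on $|s|\le\sqrt N$ gives $|G|\le C^N/\sqrt{N!}$ on the unit circle. Thus $w_k\le C^Nk!/N!$. These two bounds again imply (13).

It remains to deduce that $L_N(B)\to0$. Let $D_j=\partial/\partial\omega_j$, with adjoint $D_j^*=\omega_j-D_j$ in $L^2(f)$, and put $\mathcal D=\sum_jD_j^2$. On the span of the $h_\alpha$ with $|\alpha|=k$, the operator $\mathcal N=\sum_jD_j^*D_j$ is multiplication by $k$, and $\sum_jD_jD_j^*$ is multiplication by $k+d$. It follows that $\mathcal D$ maps degree $k$ to degree $k-2$ with norm at most $\{k(k+d-1)\}^{1/2}$. Therefore

$$W=-J\mathcal D,\qquad J=(\mathcal N+d+2)^{-1},$$

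defines a contraction $W$.

For $l\ge1$, the function $\mathcal D^l\hat y_N$ is a combination of the $e^{i\omega\cdot x_i}$ with $i\ge1$, so it is orthogonal to $\hat y_N$. On degree $k$ we have $(-\mathcal D/m)^l=W^l\prod_{j=0}^{l-1}\{(k+d-2j)/m\}$. Hence (13) gives

$$\langle W^l\hat y_N,\hat y_N\rangle\to0\quad\text{for every }l\ge1. \tag{16}$$

Put $v_N=1_{Q_B}\hat y_N$. By (13), $\hat y_N\to0$ weakly, and so the same holds for $v_N$ and $|\omega|^2v_N$. The identity $|\omega|^2=\mathcal D+\mathcal D^*+2\mathcal N+d$ shows that $2-W-W^*$ differs from $J|\omega|^2$ by a compact operator. Since $J$ is also compact, $(2-W-W^*)v_N\to0$. Both $\|v_N-Wv_N\|^2$ and $\|v_N-W^*v_N\|^2$ are at most $\langle(2-W-W^*)v_N,v_N\rangle$, so both tend to zero.

For $0<\tau<1$, the operator

$$F=1+\sum_{l\ge1}\tau^l(W^l+W^{*l})=(1-\tau W^*)^{-1}(1-\tau^2W^*W)(1-\tau W)^{-1}$$

is nonnegative. By (16), $\langle F\hat y_N,\hat y_N\rangle\to1$. Also $Fv_N-\Gamma v_N\to0$, where $\Gamma=(1+\tau)/(1-\tau)$. The Cauchy–Schwarz inequality for $F$ now gives

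$$\Gamma^2\|v_N\|^4+o(1)=|\langle Fv_N,\hat y_N\rangle|^2\le\Gamma\|v_N\|^2+o(1).$$

Thus $\limsup L_N(B)\le1/\Gamma$. Let $\tau\to1$ and apply Lemma 1. $\square$

**3. Discussion.** Compatibility explains robustness by indistinguishability: two models that no amount of data on $R$ can separate with certainty lead to equally good predictions. The theorems above show that this accounts for only part of the phenomenon. The two models in the example of Section 1 are incompatible on every open set, yet at random sites they predict equally well in the limit.

The additional robustness comes from the use of point values. Multiplying the coefficient of $z(s)$ in a kriging error by a function of $s$ that vanishes at $x$ produces a combination of the observations alone. This fact is used in Theorems 2 and 4. It has no analogue for general linear observations, which is why those theorems do not conflict with the necessary conditions of Kirchner and Bolin (2022).

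Stein (1999a) and Karvonen and Oates (2026) advise against the squared exponential model. Theorem 3 gives a further reason for caution, since even an error confined to low frequencies can keep its full effect however many observations are taken. The designs in its proof are very irregular, placing long runs of sites on analytic hypersurfaces. Theorem 4 shows that independent sampling from a bounded density avoids the difficulty.

Several questions remain. We do not know whether the exceptional sample sizes in Theorem 1 can be removed at random sites for every positive $f$. Nor have we treated all sequences of sites on the line for entire covariance functions other than the squared exponential. Throughout, $K_0$ is stationary, observations are exact, and $K_1$ is fixed rather than estimated.

**4. Conclusions.** At well spread sites, a tail compatible covariance function gives asymptotically efficient predictions at the next site, with asymptotically correct error variances, outside a set of sample sizes of density zero. This requires only that the true spectral density be positive almost everywhere. Whether efficiency holds at a fixed point on every dense design depends on the field. For isotropic models in two or more dimensions, with known mean and a continuous log spectral density that is eventually convex or concave in $|\omega|$, it holds for all tail compatible covariance functions exactly when the true covariance function is not entire.
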